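# Convergence Criteria for the Continuation Method: from Nonlinear ODEs to PDEs at Fixed Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method turns a network of ODEs into a PDE by replacing each shift with its Taylor polynomial of order $d$. We study the limit $d\to\infty$ for smooth nonlinear networks of finite range, with the spacing between nodes held fixed. For networks on a line, written in one of three forms, we prove that a dissipativity condition on the longest links makes the PDE solutions converge to a bounded ODE solution on finite time intervals. The error decays faster than any power of $d$, exponentially for analytic data, and uniformly in the number of nodes. This holds even when the Taylor series diverge. For scalar networks expanded about the node to even order, the condition is uniform parabolicity. For vector networks it involves the angle $\arctan e$, and at constant equilibria it is necessary for stable convergence, marginal cases excepted. In any dimension we obtain convergence for strictly monotone diffusive couplings along odd orders, and for arbitrary smooth couplings after adding to the ODE a term that is identically zero. In contrast, truncation by the total number of derivatives can destroy convergence although every PDE is parabolic. Finally, for a finite ring of particles with uniformly convex nearest-neighbour interaction and filtered initial forces, the conservative hierarchy that starts from the Euler equations converges to Newton's dynamics along the orders $d\equiv2 \pmod 4$.

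## I. Introduction

Large networks of locally coupled units, such as vehicle platoons, oscillator arrays and atomic chains, are often easier to understand through a PDE than through their ODEs. The usual way to obtain the PDE is to expand the states of the neighbours in Taylor series and keep finitely many terms.

Nikitin, Canudas-de-Wit and Frasca [1] organized this procedure into a general method, called *continuation*, which has become a basis for the control of large populations [2]. They stressed that the spacing of a physical network cannot be sent to zero, so the model can only be improved by raising its order $d$. For linear spatially invariant systems they proved pointwise convergence of the spectrum, and they found that some orders create artificial instabilities. They also warned that the Taylor series may diverge, and they asked how close the PDE solution is to the ODE solution.

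Most rigorous links between lattices and PDEs use a different limit, in which the order is fixed and the solution varies slowly from node to node [3], [4], [5]. Bunder and Roberts [6] derive PDEs of a given order with a remainder formula that involves higher derivatives of the solution.

The best known results about higher orders are negative. Truncated Kramers–Moyal expansions lose positivity [7], although they can be numerically accurate [8]. Truncated Chapman–Enskog expansions can be unstable [9]. For particle chains, ill-posed truncations have been repaired by rational approximations [10], [11] or by keeping one more term [12]. We know of no earlier convergence theorem for nonlinear networks as $d\to\infty$ at fixed spacing.

In this paper we prove such theorems for smooth networks of finite range. The starting point is that the Taylor polynomial of a shift by $L$ is accurate up to the frequency $d/(eL)$ and grows very quickly beyond it. If the large part is dissipative, the PDE removes exactly the frequencies responsible for the divergence of the series. By Szegő's asymptotics [13], the phase of the large part sweeps an angle $\arctan e$. On a line this leads to a criterion that involves only the longest links.

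The proof follows the classical scheme of consistency plus linearized stability [14], combined with a maximal regularity argument of the kind used for fully nonlinear parabolic equations [15]. The main work is to make all estimates independent of the order of the equation. The damping resembles Tadmor's spectral superviscosity [16], but except in Theorem 5 it comes from the Taylor truncation itself.

Section II defines the continuation and reduces its convergence to one inequality. Section III gives the criterion on a line, its sharpness at constant equilibria, and a counterexample for truncation by total order. Section IV treats several dimensions. Section V deals with a conservative ring of particles, and Section VI with stability and control.

## II. Method for nonlinear networks

The spacing equals $1$ throughout. We write $i$ for a node and $\mathrm i$ for the imaginary unit. Unmarked norms and scalar products are those of $L^2$, and Fourier multipliers are identified with their symbols.

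### A. Motivating example

Let $\Delta\rho_i=\rho_{i+1}-2\rho_i+\rho_{i-1}$ and $\gamma(v)=1/(1+v^2)$. Consider
$$\dot\rho_i=\Delta\rho_i+\Delta\gamma(\rho)_i+b(-1)^i,\qquad \rho_i(0)=0. \tag{1}$$
Since $\gamma$ is even, the solution is the restriction to the integers of
$$U(t,x)=u(t)\cos\pi x,\qquad u(t)=\tfrac b4(1-e^{-4t}).$$
The continuation of even order $d$ is
$$\partial_t\rho=-K_d\rho-K_d\gamma(\rho)+b\cos\pi x,\qquad K_d=-2\sum_{j=1}^{d/2}\frac{\partial_x^{2j}}{(2j)!}. \tag{2}$$
The function $h\mapsto\gamma(U(t,\frac12+h))=(1+u^2\sin^2\pi h)^{-1}$ has poles in $|h|<1$ as soon as $u>1/\sinh\pi$. The expansion behind (2) then diverges on the exact solution. Nevertheless, we will see that for every $b$ the solutions of (2) converge exponentially to $U$ along $d=2,6,10,\dots$

### B. Continuation

Let $\mathcal R,\mathcal S\subset\mathbb R^n$ be finite sets of shifts. We study networks
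$$\dot\rho_i=\sum_{r\in\mathcal R}F_r\big(t,\,i+r,\,(\rho_{i+r+s})_{s\in\mathcal S}\big),\qquad i\in\mathbb Z^n,\quad\rho_i\in\mathbb R^m, \tag{3}$$
where $F_r(t,x,v)$ depends on $v_s$ only if $r+s\in\mathbb Z^n$. In the language of [1], $F_r$ is a computational subgraph placed at the position $i+r$. One network has many representations (3), and one can always take $\mathcal R=\{0\}$. Rings correspond to periodic data.

Let $\tau_su(x)=u(x+s)$, and let $U_0$ interpolate the initial states. The solution of
$$\partial_tU=\sum_r\tau_rG_r,\qquad G_r=F_r\big(t,x,(\tau_sU)_s\big),\qquad U(0)=U_0, \tag{4}$$
satisfies $U(t,i)=\rho_i(t)$. A convenient choice is $U_0=\sum_i\rho_i(0)\psi(x-i)$, where $0\le\psi\in C_c^\infty$, $\psi(0)=1$ and $\sum_i\psi(x-i)=1$. The states need not vary slowly with $i$.

**Assumption 1.** The $F_r$ are smooth, and they and each of their derivatives are bounded when $v$ is bounded. The function $U$ and each of its derivatives are bounded on $[0,t_*)\times\mathbb R^n$.

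The horizon $t_*$ is finite unless stated otherwise. In that case the bounds on the derivatives of $U$ follow from those of $U_0$ and the boundedness of $U$, by Gronwall's lemma.

Put $\exp_d(z)=\sum_{j\le d}z^j/j!$ and $T_s=\exp_d(s\cdot\nabla)$. The *continuation of order $d$* of (3) is
$$\partial_t\rho=\sum_{r}T_r\,F_r\big(t,x,(T_s\rho)_{s}\big). \tag{5}$$
By a solution we mean a bounded $\rho$, with all $T_s\rho$ bounded, that satisfies the time-integrated equation in distributions. The gains of the linearized network are
$$a_{rs}(t,x)=\partial_{v_s}F_r\big(t,x,(\tau_{s'}U)_{s'}\big).$$

Constants $C,c>0$ never depend on $d$. They depend on the shifts, the horizon and the bounds in the hypotheses. Outside Section V they do not depend on the number of nodes, which may be infinite.

### C. Accuracy of continuation

Let $\lambda(\omega)=|\omega|^d/d!$. The following is a form of Szegő's asymptotics [13].

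**Proposition 1.** *Uniformly in $\omega\in\mathbb R$, as $d\to\infty$,*
$$\exp_d(\mathrm i\omega)=e^{\mathrm i\omega}+\frac{(\mathrm i\omega)^d}{d!}\left[\frac{\omega}{\omega+\mathrm id}+o(1)\right]. \tag{6}$$
*For every $d\ge1$ the bracket has modulus at most $2$.*

*Proof.* By Taylor's formula the bracket equals
$$1-\int_0^d(1-v/d)^{d-1}e^{\mathrm iv\omega/d}\,dv .$$
The probability densities $(1-v/d)_+^{d-1}$ converge to $e^{-v}$ pointwise, hence in $L^1(0,\infty)$. With this limit in their place, the expression becomes $1-(1-\mathrm i\omega/d)^{-1}=\omega/(\omega+\mathrm id)$. ∎

We will repeatedly use the following facts, the first of which follows from $d!\ge(d/e)^d$:
$$\lambda(\omega)\le\Big(\frac{e|\omega|}d\Big)^d,\qquad \operatorname{Re}\frac{\omega}{\omega+\mathrm id}\ge\frac1{1+e^2}\quad\text{for }|\omega|\ge\frac de. \tag{7}$$
Define the weight
$$\Lambda_{\mathcal S}(\xi)=\Big(1+\sum_{s\in\mathcal S}\lambda(s\cdot\xi)^2\Big)^{1/2}, \tag{8}$$
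and define $\Lambda_{\mathcal R}$ in the same way.

Fix a real even $\chi\in C_c^\infty(\mathbb R^n)$, equal to $1$ near $0$, such that $|s\cdot\xi|\le1/6$ on its support for all $s\in\mathcal R\cup\mathcal S$. Let $P=\chi(\xi/d)$. This low-pass filter is bounded on $L^\infty$ uniformly in $d$. Fix an integer $k>n/2$ and put $[u]=\sup_t(\|u\|_{C^k}+\|\partial_tu\|_{C^k})$. We measure accuracy by
$$\eta_d=[(1-P)U]+\sum_s[(T_s-\tau_s)PU]+\sum_r\Big([(1-P)G_r]+[(T_r-\tau_r)PG_r]\Big). \tag{9}$$
We call the data *analytic* if $U_0$, $F_r$ and $\partial_tF_r$ extend holomorphically in $(x,v)$ to a strip of fixed width, and are bounded there for bounded $v$.

**Proposition 2.** *For $t_*\le\infty$ and every $p$ we have $\eta_d\le C_pd^{-p}$. For analytic data and finite $t_*$ we have $\eta_d\le Ce^{-cd}$.*

*Proof.* Taylor's formula and Bernstein's inequality give
$$\|(T_s-\tau_s)Pu\|_\infty\le\frac{(d/6)^{d+1}}{(d+1)!}\|Pu\|_\infty\le C2^{-d}\|u\|_\infty .$$
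Let $P_1$ be a filter of the same kind, supported where $P=1$. Its kernel has integral $1$ and width $1/d$, so $\|(1-P_1)u\|_\infty\le Cd^{-1}\|\nabla u\|_\infty$. Since $1-P=(1-P)(1-P_1)^j$,
$$\|(1-P)u\|_\infty\le C(C/d)^j\max_{|\alpha|=j}\|\partial^\alpha u\|_\infty ,$$
with $C$ independent of $j$. Taking $j=p$ proves the first claim.

For analytic data, holomorphic dependence of (4) on $x$ and Gronwall's lemma show that $U$, $G_r$ and their time derivatives are bounded and holomorphic in a thinner strip. By Cauchy's estimates the last bound is at most $C(C'j/d)^j$. Take $j=\lfloor d/(eC')\rfloor$. ∎

### D. Convergence of continuation

Let $W_y(x)=(1+|x-y|^2)^n$ and $\|u\|_{\rm ul}=\sup_y\|u/W_y\|_{H^k}$. This is equivalent to the uniformly local Sobolev norm [17], that is, the supremum of the $H^k$ norms over unit cubes.

**Definition 1.** The continuation *converges stably* to $U$ along a set of orders if there are $C,\varepsilon_0>0$ with the following property. For every sufficiently large $d$ in the set, and every $\rho^0$ with
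$$\varepsilon:=\|\Lambda_{\mathcal S}(\rho^0-PU_0)\|_{\rm ul}\le\varepsilon_0,$$
equation (5) has a solution on $[0,t_*)$ that starts from $\rho^0$ and satisfies
$$\sup_{t,x}\Big(|\rho-U|+\sum_s|T_s\rho-\tau_sU|\Big)\le C(\eta_d+\varepsilon). \tag{10}$$

In particular, the datum $\rho^0=PU_0$ gives $|\rho(t,i)-\rho_i(t)|\le C\eta_d$ at every node. For a band-limited interpolant, $PU_0=U_0$ when $d$ is large.

Introduce the operators
$$M_r=\frac{T_r}{\Lambda_{\mathcal R}},\quad N_s=\frac{T_s}{\Lambda_{\mathcal S}},\quad B=\frac1{\Lambda_{\mathcal R}\Lambda_{\mathcal S}},\quad A(t)=\sum_{r,s}M_r\,a_{rs}(t,x)\,N_s. \tag{11}$$
By Proposition 1 they are bounded on $L^2$ uniformly in $d$.

**Theorem 1.** *Let Assumption 1 hold with $t_*\le\infty$. Suppose that for all large $d$ in some set there is a Hermitian matrix multiplier $\mathcal H$, with $cI\le\mathcal H\le CI$, such that*
$$\operatorname{Re}\langle\mathcal HA(t)z,z\rangle\le-c\|z\|^2+C_1(t)\langle Bz,z\rangle\qquad\text{for all }z\in L^2, \tag{12}$$
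*where $0\le C_1\in L^1(0,t_*)$ is independent of $d$. Then the continuation converges stably to $U$ along this set.*

*Proof.* We use the space $\mathcal Y$ defined in the Appendix. Its norm controls the supremum norm and is at most $C[\,\cdot\,]$. Put $z^0=\Lambda_{\mathcal S}(\rho^0-PU_0)$ and look for
$$\rho=PU+\Lambda_{\mathcal S}^{-1}(z^0+z).$$
Then $T_s\rho=\tau_sU+\beta_s+N_sz$, where $\beta_s=(T_sP-\tau_s)U+N_sz^0$. Write
$$F_r\big(t,x,(\tau_sU+v_s)_s\big)=G_r+\sum_sa_{rs}v_s+Q_r(t,x,v),$$
so that $Q_r$ vanishes to second order at $v=0$. Subtract $P\partial_tU=\sum_r\tau_rPG_r$ from (5) and apply $\Lambda_{\mathcal R}^{-1}$. The initial value problem becomes
$$Bz(t)=\int_0^t\Big(Az+f+\sum_rM_rQ_r\big((\beta_s+N_sz)_s\big)\Big)dt', \tag{13}$$
where
$$f=\sum_r\Big(M_r\sum_sa_{rs}\beta_s+M_r(1-P)G_r+\Lambda_{\mathcal R}^{-1}(T_r-\tau_r)PG_r\Big).$$
By Lemma 1 in the Appendix, $\|f\|_{\mathcal Y}+\|\beta\|_{\mathcal Y}\le C(\eta_d+\varepsilon)$.

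By Lemma 2, the linear part of (13) has a solution operator $\mathcal G$ on $\mathcal Y$ whose norm is bounded independently of $d$. Consider the map
$$z\mapsto\mathcal G\Big(f+\sum_rM_rQ_r\big((\beta_s+N_sz)_s\big)\Big)$$
on the ball of radius $C'(\eta_d+\varepsilon)$. By Lemma 1(b), its Lipschitz constant there is $O(\eta_d+\varepsilon)$. For a large fixed $C'$ and small $\eta_d+\varepsilon$, it is therefore a contraction of the ball into itself. Its fixed point satisfies (10). ∎

The fixed point is unique in that ball. Hence periodic data and coefficients give periodic solutions.

## III. Networks on a line

### A. Criterion of convergence

Let $n=1$, $R=\max_{\mathcal R}|r|$, $S=\max_{\mathcal S}|s|$ and $L=\max(R,S)>0$. We call the representation (3) *inner* if $R=0$, *outer* if $S=0$, and *centered* if $R=S$. Every network has an inner form, and (2) comes from an outer form. In this subsection the residue of $d$ modulo $4$ is fixed.

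**Definition 2.** The *edge symbol* is the matrix
$$E(t,x,\varphi)=\sum_{|r|=R,\ |s|=S}a_{rs}(t,x)\,\big(\mathrm i^de^{-\mathrm i\varphi}\big)^{\operatorname{sgn}r+\operatorname{sgn}s},\qquad0\le\varphi\le\arctan e. \tag{14}$$

**Theorem 2.** *Let Assumption 1 hold, and let the representation be inner, outer or centered.*

*(a) Suppose that there are $\kappa>0$ and a smooth positive definite Hermitian matrix $H(\varphi)$ such that*
$$HE+E^*H\le-\kappa I\qquad\text{for all }t,x,\varphi. \tag{15}$$
*Then the continuation converges stably to $U$.*

*(b) Let the $F_r$ be independent of $t$ and $x$, and let $U\equiv\bar u$ be a constant equilibrium. If $E(\varphi)$ is Hurwitz for all $\varphi\in[0,\arctan e]$, the continuation converges stably. If $E(\varphi)$ has an eigenvalue with positive real part for one such $\varphi$, it does not converge stably on any time interval.*

*Proof of sufficiency.* We verify (12). Put $h=L/d$, $\nu=h\xi$ and $\lambda=\lambda(L\xi)$. Let $j\in\{1,2\}$ be the number of nonzero values among $R,S$.

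Call a multiplier *negligible* if it is bounded by $C(1+\lambda)^{-1}+o(1)$. By (7), bounded multipliers supported in $|\nu|\le1/e$ are negligible. Since $(1+\lambda)^{-2}\le CB$, changing $M_r$ or $N_s$ by a negligible multiplier changes $\langle\mathcal HAz,z\rangle$ by at most
$$C\|z\|\langle Bz,z\rangle^{1/2}+o(1)\|z\|^2 .$$
By Young's inequality such changes do not affect the validity of (12).

For $|\nu|\ge1/e$ put
$$\mu(\nu)=(\mathrm i\operatorname{sgn}\nu)^d\frac{\nu}{\nu+\mathrm i},$$
and extend $\mu$ smoothly to $\mathbb R$. This function depends only on the residue of $d$. If $S=L$, then $\Lambda_{\mathcal S}^2=1+(c_{\mathcal S}+o(1))\lambda^2$, where $c_{\mathcal S}\in\{1,2\}$ counts the shifts of length $L$. By (6), $N_s$ is negligible for $|s|<L$, and so is $N_{\pm L}-c_{\mathcal S}^{-1/2}\mu(\pm\nu)$. If $S=0$, then $N_0=1$. The same statements hold for $M_r$. Up to a positive constant factor, we may thus replace $A$ by
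$$\tilde A=\sum_{|r|=R,\ |s|=S}\mu_r(h\xi)\,a_{rs}\,\mu_s(h\xi),\qquad\mu_{\pm L}(\nu)=\mu(\pm\nu),\quad\mu_0=1.$$

Define $\mathcal H=H(\varphi)$ at $\nu=\cot\varphi\ge1/e$ and $\mathcal H=\overline{H(\varphi)}$ at $\nu=-\cot\varphi$. Extend it to a smooth positive definite function of $\nu\in\mathbb R$.

We use two standard facts about matrix symbols whose derivatives of all orders in $(x,\nu)$ are bounded [18, Ch. 4]. Their Weyl quantizations $\operatorname{Op}_h$ are bounded on $L^2$ uniformly in $h\le1$, and $\operatorname{Op}_h(p)\operatorname{Op}_h(q)=\operatorname{Op}_h(pq)+O(h)$ in norm. It follows that
$$\mathcal H\tilde A=\operatorname{Op}_h(p)+O(h),\qquad p=\mathcal H\sum\mu_ra_{rs}\mu_s .$$
At $\nu=\cot\varphi$ we have $\mu(\nu)=\mathrm i^de^{-\mathrm i\varphi}\cos\varphi$ and $\mu(-\nu)=\overline{\mu(\nu)}$. Hence $p=(\cos\varphi)^jHE$ there, and $p$ takes the conjugate value at $-\nu$.

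By (15), the Hermitian part $\operatorname{Re}p$ is uniformly negative for $|\nu|\ge1/e$. By uniform continuity it remains so for $|\nu|\ge\nu_0$, with some $\nu_0<1/e$. Choose $0\le\chi_0\in C_c^\infty(-1/e,1/e)$ so large on $[-\nu_0,\nu_0]$ that $\chi_0-\operatorname{Re}p\ge2c$ everywhere. The Hermitian symbol $q=(\chi_0-c-\operatorname{Re}p)^{1/2}$ has bounded derivatives, and $\operatorname{Op}_h(q)^2\ge0$ gives Gårding's inequality
$$\operatorname{Re}\langle\mathcal H\tilde Az,z\rangle\le-(c-Ch)\|z\|^2+\langle\chi_0(h\xi)z,z\rangle .$$
Since $\chi_0(h\xi)\le CB$, this proves (12), and Theorem 1 gives (a).

In the Hurwitz case of (b), the solution of the Lyapunov equation $HE+E^*H=-I$ is smooth in $\varphi$, so (a) applies.

*Proof of necessity.* By continuity we may take the bad angle $\varphi$ in the open interval, so that $\nu=\cot\varphi>1/e$. At $\xi=\nu d/L$ the number $\lambda=(\nu d)^d/d!$ grows exponentially in $d$. By (6), the symbol of the linearization of (5) at this frequency is
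$$\mathcal L(\xi)=(\lambda\cos\varphi)^j\big(E(\varphi)+o(1)\big).$$
It has a unit eigenvector $v$ whose eigenvalue $\sigma$ satisfies $\operatorname{Re}\sigma\ge e^{cd}$ for large $d$.

Suppose that the convergence is stable, and note that $\eta_d=0$ for constant $U$. Take $\rho^0=\bar u+\alpha\operatorname{Re}(ve^{\mathrm i\xi x})$. By (10), the function $w_\alpha=(\rho-\bar u)/\alpha$ and all $T_sw_\alpha$ are bounded by
$$C\Lambda_{\mathcal S}(\xi)(1+|\xi|)^k\le C^d .$$
Fix $d$ and let $\alpha\to0$. A weak-$*$ limit $w$ obeys the same bound and solves the linearized equation. Taking the Fourier transform in $x$ and multiplying by $e^{-t\mathcal L}$ shows that $w=\operatorname{Re}(ve^{\sigma t+\mathrm i\xi x})$. Thus $\exp(te^{cd})\le C^d$ for a fixed $t>0$, which fails for large $d$. ∎

### B. Scalar and vector networks

For a scalar network in inner or outer form, let $a_\pm$ be the gains of the shifts $\pm L$. An absent shift has gain zero.

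**Corollary 1.** *Under Assumption 1, the inner or outer continuation of a scalar network on a line converges stably along the even orders for which*
$$(-1)^{d/2}(a_++a_-)\le-\kappa<0\qquad\text{for all }t,x. \tag{16}$$

*Proof.* Here $\operatorname{Re}E=(-1)^{d/2}(a_++a_-)\cos\varphi$. Take $H=1$. ∎

The coefficient of $\partial_x^d$ in the linearized PDE is $L^d(a_++a_-+o(1))/d!$. Thus (16) says exactly that the normalized equations are uniformly parabolic for large $d$. The shorter links are arbitrary, and the network need not be stable. Since $\max|\gamma'|^2=27/64<1$, the corollary proves the claim made about (2).

For vector states parabolicity is not enough. Consider the stable network
$$\dot\rho_i=e^{\mathrm i\alpha}(\rho_{i+1}-\rho_i)-2\rho_i,\qquad\rho_i\in\mathbb C=\mathbb R^2,$$
with $d\equiv2\pmod4$. Its continuations are parabolic for $|\alpha|<\pi/2$, and the eigenvalues of $E$ are $-e^{\mathrm i(\pm\alpha-\varphi)}$. The convergence is therefore stable for $|\alpha|<\arctan(1/e)\approx20.2^\circ$, and it is not stable at $U=0$ for $\arctan(1/e)<|\alpha|<\pi/2$.

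### C. Truncation by total order

It is suggested in [1, Sec. III-C] to discard all terms with more than $d$ derivatives in total. This is the classical expansion in powers of the spacing. We now show that it can destroy convergence.

Let $d\equiv2\pmod4$ and $K(\xi)=2-2\cos\xi$. The Taylor polynomial of the cosine of this degree lies below the cosine. Together with (6), this gives for large $d$
$$K_d\ge K\ge0,\qquad K_d(\xi)\ge\tfrac12(|\xi|/d)^d\quad\text{for }|\xi|\ge d. \tag{17}$$

Change (1) by one factor:
$$\dot\rho_i=\Delta\rho_i+\gamma'(\rho_i)\Delta\gamma(\rho)_i+b(-1)^i,\qquad\rho_i(0)=0. \tag{18}$$
The solution is again $(-1)^iu(t)$. In the inner form $a_++a_-\ge2-2\cdot27/64>0$, so the inner continuation converges exponentially for every $b$. Its truncation by total order is the parabolic equation
$$\partial_t\rho=-K_d\rho-\gamma'(\rho)K_d\gamma(\rho)+b\cos\pi x,\qquad\rho(0)=0. \tag{19}$$

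**Theorem 3.** *Fix a sufficiently large $b$. For all large $d\equiv2\pmod4$, every smooth $2$-periodic solution of (19) on $0\le t\le1$ satisfies*
$$\max_{i=0,1}|\rho(1,i)-\rho_i(1)|>1 .$$

*Proof.* Multiply (19) by $\partial_t\rho$ and integrate over one period and over $0\le t\le1$. At $t=1$ this gives
$$\|\rho\|^2+\langle K_d\rho,\rho\rangle+\langle K_d\gamma(\rho),\gamma(\rho)\rangle\le b^2 .$$
Let $p$ and $q$ be the Fourier sums of $\rho(1)$ and $\gamma(\rho(1))$ over $|\xi|\le3d$. By (17), the sum of $1/K_d$ over the remaining frequencies is at most $C3^{-d}$. The Cauchy–Schwarz inequality gives
$$\|\rho-p\|_\infty+\|\gamma(\rho)-q\|_\infty\le Cb\,3^{-d/2},\qquad\|p\|_\infty\le Cb\sqrt d .$$
Since $(1+\rho^2)\gamma(\rho)=1$, the function $(1+p^2)q-1$ is $O(d\,3^{-d/2})$ on $\mathbb R$. It is a trigonometric polynomial with frequencies at most $9d$. In the strip $|\operatorname{Im}x|\le1/20$ it is therefore $O(d\,3^{-d/2}e^{9d/20})$, which tends to zero. Hence $p$ omits the values $\pm\mathrm i$ in this strip.

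By Schottky's theorem [19, Ch. XII], a holomorphic function on a disc that omits $\pm\mathrm i$ is bounded on the disc of half the radius, in terms only of a bound at the centre. If $p$ has a real zero, forty applications in each direction give $|p|\le C_*$ on $\mathbb R$. The constant $C_*$ depends on neither $b$ nor $d$.

Choose $b$ so that $u(1)>C_*+2$. If both nodal errors were at most $1$, then for large $d$ we would have $p(0)>C_*$ and $p(1)<0$. Then $p$ would have a real zero and exceed $C_*$, a contradiction. ∎

## IV. Extensions

### A. Multidimensional diffusive networks

Let $\mathcal Q\subset\mathbb Z^n$ be finite, with $\mathcal Q\cap(-\mathcal Q)=\emptyset$. Consider
$$\dot\rho_i=F_0(t,i,\rho_i)+\sum_{q\in\mathcal Q}\Big[f_q\big(t,i+\tfrac q2,\rho_{i+q}-\rho_i\big)-f_q\big(t,i-\tfrac q2,\rho_i-\rho_{i-q}\big)\Big].$$
We place each flux at the midpoint of its link, as in [1], so that $\mathcal R=\mathcal S=\{0,\pm q/2\}$. The continuation is
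$$\partial_t\rho=F_0(t,x,\rho)+\sum_qD_qf_q(t,x,D_q\rho),\qquad D_q=T_{q/2}-T_{-q/2}. \tag{20}$$

**Theorem 4.** *Let Assumption 1 hold, and let the symmetric part of every $\partial_vf_q$ be at least $\kappa I$ along $U$, with $\kappa>0$. Then (20) converges stably along odd orders.*

*Proof.* The symbol of $D_q$ is $2\mathrm i\operatorname{Im}\exp_d(\mathrm iq\cdot\xi/2)$. For large odd $d$, (6) and (7) give $|D_q|\ge c\lambda(q\cdot\xi/2)-C$. Put $w=\Lambda_{\mathcal S}^{-1}z$. Then
$$\|w\|^2=\langle Bz,z\rangle,\qquad\|z\|^2\le C\Big(\|w\|^2+\sum_q\|D_qw\|^2\Big).$$
As $D_q$ is skew-adjoint, $\operatorname{Re}\langle Az,z\rangle\le-\kappa\sum_q\|D_qw\|^2+C\|w\|^2$. This is (12) with $\mathcal H=I$. ∎

For a Kuramoto chain of identical oscillators, (20) with $d=1$ is the equation $\partial_t\rho=\partial_x\sin\partial_x\rho$ of [1]. Suppose that the initial phases are bounded and $|\rho_{i+1}-\rho_i|\le\alpha<\pi/2$. Interpolation by $\psi$ and the maximum principle for phase differences preserve this inequality. Theorem 4 then applies on every finite horizon.

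### B. Arbitrary networks

The freedom in the representation (3) can remove all sign conditions. Choose a positive integer $L$ that is at least twice the $\ell^1$ length of every shift, and let $\mathbf e_j$ be the coordinate vectors. Add to (3) the expression
$$\sum_{j=1}^n\big(\rho_i-\rho_{(i-L\mathbf e_j)+L\mathbf e_j}\big)\equiv0,$$
with $-L\mathbf e_j$ as an outer shift and $L\mathbf e_j$ as an inner one. The ODE does not change, while the continuation becomes
$$\partial_t\rho=\sum_rT_rF_r\big(t,x,(T_s\rho)_s\big)+\sum_{j=1}^n\big(1-T_{-L\mathbf e_j}T_{L\mathbf e_j}\big)\rho. \tag{21}$$
The new term acts as a superviscosity. It vanishes when each Taylor operator is replaced by its shift, so the return to the ODE is exact.

**Theorem 5.** *Under Assumption 1 alone, for any $n$ and $m$, the continuation (21) converges stably along all orders.*

*Proof.* We use the weights of the enlarged sets of shifts. Put $\lambda_*=\max_j\lambda(L\xi_j)$. Every original shift satisfies $\lambda(s\cdot\xi)\le2^{-d}\lambda_*$, so both weights are comparable to $1+\lambda_*$. For the original shifts this gives $|M_r|,|N_s|\le C(B^{1/2}+2^{-d})$. Their contribution to $\langle Az,z\rangle$ is at most $C\langle Bz,z\rangle+C4^{-d}\|z\|^2$.

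By (6) and (7), $|\exp_d(\mathrm i\omega)|^2\ge c\lambda(\omega)^2-C$ for large $d$. The added term therefore contributes the multiplier
$$B\Big(n-\sum_j|\exp_d(\mathrm iL\xi_j)|^2\Big)\le-c+CB .$$
Thus (12) holds with $\mathcal H=I$. ∎

*Remark 1.* This includes heterogeneous networks with boundaries. Let the nodes form any subset of $\mathbb Z^n$, with right-hand sides $F^{(i)}$ of fixed finite range and uniform derivative bounds. Set $F^{(i)}=0$ at the missing nodes and use $F=\sum_i\psi(x-i)F^{(i)}$. Given a bounded trajectory, cut off $F$ in $v$ outside its range. Then Assumption 1 holds on every finite horizon, and the nodal error of (21) is $O(d^{-p})$ for every $p$.

## V. From the Euler equations to Newton's laws

Consider particles with $\ddot x_i=f(x_{i+1}-x_i)-f(x_i-x_{i-1})$ and $N$-periodic distances $y_i=x_{i+1}-x_i$. Then $\ddot y_i=\Delta f(y)_i$, and continuation in the index gives
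$$\partial_t^2y=-K_df(y). \tag{22}$$
For $d=2$ this is the one-dimensional Euler system in mass coordinates, with pressure $-f(y)$. The higher orders are equations of Boussinesq type [10], [12]. They have no dissipation, so a separate argument is needed.

**Theorem 6.** *Let $f$ be smooth with $f'>0$ on an open interval. Let $U$ be a smooth $N$-periodic solution of $\partial_t^2U=-Kf(U)$ on $[0,t_*]$ with values in that interval. For all large $d\equiv2\pmod4$, equation (22) with the initial conditions*
$$f(y)=Pf(U),\qquad f'(y)\,\partial_ty=P\,\partial_tf(U)\qquad\text{at }t=0 \tag{23}$$
*has a continuous $N$-periodic distributional solution on $[0,t_*]$ such that $\sup|y-U|\le C_pd^{-p}$ for every $p$. The constants may depend on $N$.*

*Proof.* Put $w=y-U$, $D=K_d^{1/2}$, $g=(1-P)f(U)$ and $\sigma=f(U+w)-f(U)+g$. Equation (22) becomes
$$w_{tt}=D(h-D\sigma),\qquad h=\frac KD\,g-\frac{K_d-K}{D}\,Pf(U),$$
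where the quotients are taken to be zero if $D=0$. By (17) they are bounded by $2$ and by $(K_d-K)^{1/2}$ respectively. On the support of $P$ we have $K_d-K\le4\cdot2^{-d}$. Hence $g$, $h$, $Dh$ and their derivatives up to order three are bounded by a number $\eta$ that is $O(d^{-p})$ for every $p$. Conditions (23) say that $\sigma=\sigma_t=0$ at $t=0$, and they imply $|w|+|w_t|\le C\eta$ there.

Let $\Pi$ project on finitely many Fourier modes. Consider the Galerkin system
$$w_{tt}=Dv,\qquad v=\Pi(h-D\sigma),$$
with projected initial data, and put
$$\mathcal E=\|w\|^2+\|w_t\|^2+\|w_{tt}\|^2+\|v\|^2+\|v_t\|^2 .$$
As $\Pi\to I$ with $d$ fixed, the initial values of $v,v_t,w_{tt}$ tend to those of $h,h_t,Dh$. Thus $\mathcal E(0)\le C\eta^2$ for all large projections. We work on the interval where $|w|,|w_t|\le\delta_0$, with $\delta_0$ so small that $a=f'(U+w)\ge c$.

*Time derivatives.* For $j=1,2$ put $w_j=\partial_t^jw$ and $v_j=\partial_t^{j-1}v$. We have $\partial_t^j\sigma=aw_j+b_j$, where
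$$b_1=\big(f'(U+w)-f'(U)\big)U_t+g_t,\qquad b_2=a_tw_t+\partial_tb_1 .$$
The chain rule gives $|a_t|\le C$ and $|\partial_tb_j|\le C(|w|+|w_t|+|w_{tt}|+\eta)$. Since $D$ is self-adjoint,
$$\frac d{dt}\int\Big(\frac{v_j^2}2+\frac{aw_j^2}2+b_jw_j\Big)dx=\int\Big(v_j\,\partial_t^jh+\frac{a_tw_j^2}2+w_j\,\partial_tb_j\Big)dx\le C(\mathcal E+\eta^2).$$
Also $\|w\|^2+\|b_j\|^2\le C\eta^2+C\int_0^t\mathcal E$. Young's inequality and Gronwall's lemma give $\mathcal E\le C\eta^2$.

*Space derivatives.* By (17), $|\xi|\le Cd(1+D(\xi))$. From $D\Pi\sigma=\Pi h-v$ and its time derivative we get
$$\|\Pi\sigma_x\|+\|\Pi\sigma_{tx}\|\le Cd\eta .$$
Moreover,
$$\sigma_x=aw_x+O(|w|+\eta),\qquad\sigma_{tx}=aw_{tx}+O(|w|+|w_t|+|w_x|+\eta).$$
Pair these identities with $w_x$ and $w_{tx}$, which lie in the range of $\Pi$. This gives $\|w_x\|+\|w_{tx}\|\le Cd\eta$, hence $|w|+|w_t|\le Cd\eta<\delta_0$ for large $d$.

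The Galerkin solutions therefore exist on all of $[0,t_*]$. The bounds on $w$, $w_t$ and $w_{tt}$ give a uniformly convergent subsequence as $\Pi\to I$. Its limit solves (22) and (23) and satisfies $|w|\le Cd\eta$. ∎

The horizon in Theorem 6 is not restricted by the time at which the Euler equations form a shock.

## VI. Stability and control

### A. Infinite horizon

For the following class of stable trajectories the error does not accumulate in time.

**Theorem 7.** *Consider a smooth scalar network on a line, in inner or outer form, with $F_r$ independent of $t$ and $x$. Let $U_0$ have bounded derivatives of all orders, let $U$ be bounded, and let $U(t)$ tend uniformly to a constant $\bar u$. Suppose that (16) holds for all $t\ge0$, and that the symbol $\hat a$ of the network linearized at $\bar u$ satisfies $\operatorname{Re}\hat a\le-\kappa$. Then the continuation converges stably with $t_*=\infty$, and $\eta_d\le C_pd^{-p}$ for every $p$.*

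*Proof.* The $\ell^1$ norm of the Fourier coefficients of $e^{t\hat a}$ is bounded by its $H^1$ norm, which is $O((1+t)e^{-\kappa t})$. So the linearized network is exponentially stable in the supremum norm. Each $\partial_x^jU$ solves a linear equation whose generator tends in norm to this stable one, with a source that is bounded by induction on $j$. Hence Assumption 1 holds with $t_*=\infty$.

Let $\bar A$ be the operator in (11) with the gains frozen at $\bar u$. In the notation of the proof of Theorem 2, the real part of its symbol is
$$B\left(\operatorname{Re}\hat a+\lambda\Big[(-1)^{d/2}(\bar a_++\bar a_-)\frac{\nu^2}{1+\nu^2}+o(1)\Big]\right).$$
By (7) and (16), the expression in parentheses is at most $-c(1+\lambda)$. Since $B$ is comparable to $(1+\lambda)^{-1}$, we get $\operatorname{Re}\bar A\le-c$. Also $\|A(t)-\bar A\|\to0$ uniformly in $d$. Thus (12) holds with $\mathcal H=1$ and $C_1=0$ after a fixed time. Before that time it holds with $\mathcal H=1$ and a constant $C_1$, by the proofs of Theorem 2 and Corollary 1. Apply Theorem 1. ∎

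### B. Verification of a controller

The design scheme of [1] ends with a closed-loop network, whose stability still has to be established. This can be done on a single PDE whose order does not depend on the number of agents.

Let the closed loop (3) be autonomous, smooth as in Assumption 1, and globally Lipschitz, with $F_r(x,0)=0$. Let $\Phi$ be its flow over the time $t_*$. Let $\Phi_d$ interpolate a state by $\psi$, solve (21) from $PU_0$ over the same time, and sample the solution of Theorem 5 at the nodes.

**Corollary 2.** *For all $b,t_*>0$ there is $d_0$, independent of the number of nodes, with the following property. If for one $d\ge d_0$*
$$\|\Phi_d(\rho)\|_\infty\le\tfrac12\|\rho\|_\infty\qquad\text{whenever }\|\rho\|_\infty\le b,$$
*then the network is exponentially stable on this ball. Conversely, if $\|\rho(t)\|_\infty\le Ce^{-ct}\|\rho(0)\|_\infty$ on the ball, the test succeeds for some $t_*$ and all $d\ge d_0$.*

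*Proof.* Since $F_r(x,0)=0$, Gronwall's lemma bounds each derivative of $U$ and $G_r$ by $C\|\rho\|_\infty$, uniformly on the ball. The proof of Proposition 2 then gives $\eta_d\le Cd^{-1}\|\rho\|_\infty$. By Theorem 5,
$$\|\Phi_d(\rho)-\Phi(\rho)\|_\infty\le\tfrac14\|\rho\|_\infty\qquad\text{for }d\ge d_0 .$$
The test therefore implies $\|\Phi(\rho)\|_\infty\le\frac34\|\rho\|_\infty$, which can be iterated. For the converse, choose $t_*$ with $Ce^{-ct_*}\le\frac14$. ∎

## VII. Conclusion

We gave conditions under which the continuation of a smooth nonlinear network converges at fixed spacing, with errors that decay faster than any power of the order. Convergence of the Taylor series is not needed. On a line the criterion depends only on the longest links, and in any dimension every smooth finite-range network has a convergent representation along a bounded trajectory. The way in which the expansion is truncated matters, as Theorem 3 shows.

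Three questions remain. Necessity of the edge condition was proved only at constant equilibria. In several dimensions we have no counterpart of Theorem 2 for a prescribed non-diffusive representation. Finally, we did not track how the required order grows with the horizon.

## Appendix

Let $\theta(t)=t/(1+t)$ and $I_t=[\max(0,t-1),t]$. Define the spaces $Y$ and $\mathcal Y$ by the norms
$$\|z\|_Y^2=\sup_{0<t<t_*}\frac1{|I_t|}\int_{I_t}\big(\|z\|_{H^k}^2+\|\theta\,\partial_tz\|_{H^k}^2\big)dt',\qquad\|z\|_{\mathcal Y}=\sup_y\|z/W_y\|_Y .$$
The factor $\theta$ allows for arbitrarily thin initial layers.

**Lemma 1.** *Let $d\ge4n$. The following bounds are uniform in $d$.*

*(a) For $|\alpha|\le2n$, the derivatives $\partial_\xi^\alpha$ of $M_r$, $N_s$, $\Lambda_{\mathcal R}^{-1}$ and $\Lambda_{\mathcal S}^{-1}$ are bounded, and $|\partial_\xi^\alpha B|\le CB$. These multipliers are bounded on $\mathcal Y$.*

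*(b) We have $\sup_t\|z(t)\|_{\rm ul}\le C\|z\|_{\mathcal Y}$. If $\|v\|_{\mathcal Y},\|v'\|_{\mathcal Y}\le\varepsilon\le1$, then $\|Q_r(v)-Q_r(v')\|_{\mathcal Y}\le C\varepsilon\|v-v'\|_{\mathcal Y}$.*

*Proof.* (a) Let $j\le2n$. The number $|\omega|^{d-j}/(d-j)!$ is at most $1$ for $|\omega|\le d/6$, and at most $6^j\lambda(\omega)$ otherwise. The $j$-th derivative of $\exp_d$ is $\exp_{d-j}$. With Proposition 1 this gives
$$|\partial^\alpha_\xi T_s|\le C\Lambda_{\mathcal S},\qquad|\partial^\alpha_\xi\Lambda_{\mathcal S}^2|\le C\Lambda_{\mathcal S}^2,$$
and likewise for $\mathcal R$. The symbol bounds follow by the chain rule. For a multiplier $M$ and a polynomial $W$ of degree $2n$, Leibniz's formula is exact:
$$W^{-1}MW=\sum_{|\alpha|\le2n}\frac{\partial^\alpha W}{\alpha!\,W}\,\big((-\mathrm i\partial_\xi)^\alpha M\big). \tag{24}$$
With $W=W_y$ this proves boundedness on $\mathcal Y$.

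(b) On the right half of $I_t$ we have $\theta\ge|I_t|/3$. The Sobolev inequality on that half gives $\|z(t)\|_{H^k}\le C\|z\|_Y$, and hence the first claim. Since $k>n/2$,
$$\|uv/W_y\|_{H^k}\le C\|u\|_{\rm ul}\|v/W_y\|_{H^k} .$$
By the product rule in time, $\mathcal Y$ is an algebra. The composition estimate in $H^k$ and the chain rule in time give $\|\partial_vQ_r(v)\|_{\mathcal Y}\le C\|v\|_{\mathcal Y}$, because $\partial_vQ_r(t,x,0)=0$. Integrate along the segment from $v'$ to $v$. ∎

**Lemma 2.** *Under the hypotheses of Theorem 1, for each $f\in\mathcal Y$ the equation*
$$Bz(t)=\int_0^t(Az+f)\,dt' \tag{25}$$
*has a unique solution $z\in\mathcal Y$. It satisfies $\|z\|_{\mathcal Y}\le C\|f\|_{\mathcal Y}$, with $C$ independent of $d$.*

*Proof.* We first prove the statement in $Y$.

*Existence.* Put $B_\epsilon=B+\epsilon$ with $0<\epsilon\le1$. The problem $B_\epsilon\dot z=Az+f$, $z(0)=0$, is a linear ODE in $H^k$. The quantity $\mathcal E=\langle\mathcal HB_\epsilon z,z\rangle$ lies between $c\langle Bz,z\rangle$ and $C\|z\|^2$. Hence (12) gives, with a smaller $c$,
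$$\dot{\mathcal E}+c\,\mathcal E+c\|z\|^2\le CC_1(t)\,\mathcal E+C\|f\|^2 .$$
Since $C_1$ is integrable,
$$\int_0^te^{-c(t-t')}\|z\|^2dt'\le C\int_0^te^{-c(t-t')}\|f\|^2dt' .$$
Thus the averages of $\|z\|^2$ over the intervals $I_t$ are bounded by $C$ times the supremum of those of $\|f\|^2$.

A derivative $\partial_x^\alpha z$ solves the same equation with the source $\partial_x^\alpha f+[\partial_x^\alpha,A]z$. In the commutator at least one derivative falls on $a_{rs}$, so it is bounded by $C\|z\|_{H^{|\alpha|-1}}$. By induction the estimate holds in $H^k$.

The function $z_1=\theta\dot z$ vanishes at $t=0$ and solves
$$B_\epsilon\dot z_1=Az_1+\theta\dot Az+\theta\dot f+\dot\theta\,(Az+f).$$
The same estimate applies to it, so $\|z\|_Y\le C\|f\|_Y$ uniformly in $\epsilon$ and $d$. A weak limit as $\epsilon\to0$ solves (25).

*Uniqueness.* Let $f=0$, and let $\Pi$ be a sharp frequency cutoff. On the range of $\Pi$ the operator $B$ is invertible, so
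$$\langle\mathcal HB\Pi z,\Pi z\rangle(t)=2\operatorname{Re}\int_0^t\langle\mathcal HAz,\Pi z\rangle\,dt' .$$
Let $\Pi\to I$. Then (12) and Gronwall's lemma give $z=0$. Denote the solution operator on $Y$ by $\mathcal G_0$.

*Localization.* Let $W=(1+\delta^2|x-y|^2)^n$. For $\alpha\ne0$, the function $\partial^\alpha W/W$ and its derivatives are $O(\delta)$. By (24) and Lemma 1(a),
$$W^{-1}BW=(I+J)B,\qquad W^{-1}AW=A+J',$$
where $J$, $J'$ and $\partial_tJ'$ have norm $O(\delta)$ on $H^k$. For $\tilde z=z/W$, equation (25) is therefore equivalent to
$$\tilde z=\mathcal G_0\big(J''\tilde z+(I+J)^{-1}(f/W)\big),\qquad J''=(I+J)^{-1}(A+J')-A .$$
The operator $J''$ has norm $O(\delta)$ on $Y$. For a small $\delta$ independent of $d$ and $y$, the Neumann series gives a unique solution, and $\|z/W\|_Y\le C\|f/W\|_Y$.

The set $WY$ does not depend on $y$, so neither does $z$. Finally, $W/W_y$ and its reciprocal are bounded with all their derivatives, uniformly in $y$. Taking the supremum over $y$ proves the lemma. ∎
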